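# Second-order PageRank on unweighted undirected graphs: one step of memory attains the flow bound up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Random walk-based proximity changes when the surfer remembers the node it came from. We ask how much this one step of memory can achieve, and whether longer memory achieves more. We compare surfers that use every edge with the same long-run frequency as the first-order walk. For any such surfer, the personalized PageRank mass escaping from a node set is at most the value of a network flow problem. We prove that every connected unweighted undirected graph has, for each decay factor $c\ge 1/2$, a second-order walk that attains this bound for all node sets simultaneously, up to a factor polylogarithmic in the number of nodes. Such a graph therefore also has a second-order walk whose time-averaged mixing time is $1/\Phi$ up to a polylogarithmic factor, where $\Phi$ is the conductance. Previous general constructions with this speed use hidden states. Both restrictions on the graph are needed: on some balanced directed graphs, and on a path with edge weights 1 and 2, every second-order walk with the prescribed frequencies needs time $\Omega(1/\Phi^2)$. The positive results are existence theorems.

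**Keywords** Second-order random walk · Proximity measure · PageRank · Network flow · Conductance

## 1 Introduction

Two standard ways to measure proximity in a graph are to send a flow and to release a random surfer. They can disagree widely. On a long path, one edge can carry $L$ units of flow in $L$ steps. Among first-order surfers, only about $\sqrt L$ units of mass end on the other side, because most surfers who cross come back. The same square root appears in Cheeger's inequality and in PageRank-based community detection [1].

Wu et al. [26] developed proximity measures for a surfer who remembers the previous node, and observed that these measures can behave very differently from first-order ones. This raises a basic question. How much can one step of memory change, and does anything further require a third or higher order?

For the question to be about memory alone, we fix the frequency with which each edge is used. In terms of clickstream data, we fix the bigram counts and let the longer patterns vary.

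On a path, one step of memory closes the gap, since the surfer can keep its direction. On a square grid it can follow rows and columns. A general graph offers no such directions. One could guide the surfer along the paths of a multicommodity flow, but it would have to remember which path it is on. A second-order surfer cannot do this: once two routes share a directed edge, it can no longer tell them apart.

We show that one step of memory is nevertheless enough on unweighted undirected graphs. Our contributions are as follows. All of them concern surfers with the first-order edge frequencies.

1. For every connected unweighted undirected graph and every decay factor $c\ge1/2$, we prove that some second-order walk has a personalized PageRank that escapes from every node set as fast as network flow permits, up to a polylogarithmic factor (Theorem 1). No amount of memory can improve on it by more than this factor, for any set.
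2. We deduce that every such graph has a second-order walk with time-averaged mixing time $\Phi^{-1}\operatorname{polylog} n$ (Theorem 2).
3. We prove that both statements fail by a polynomial factor for balanced directed graphs and for weighted undirected graphs (Theorems 4 and 5). In the directed case no fixed order of memory is enough.

The walk in Theorem 1 is designed for the given graph and decay factor. It is not the autoregressive walk of [26]. The exponent of the logarithm is large, and we make no claim about the cost of finding the walk.

## 2 Related work

Second-order models of network flow were studied by Rosvall et al. [24], and the corresponding proximity measures by Wu et al. [26]. Lambiotte et al. [20] analyzed by perturbation how memory speeds up or slows down diffusion. The square-root loss of first-order PageRank is examined in [27].

Diaconis, Holmes and Neal [10] accelerated the walk on a path by giving it a direction. Diaconis and Miclo [11] studied second-order chains spectrally. Eberle and Lörler [13] proved the square-root speed-up they conjectured for abelian groups, and Dubail [12] treated persistent Metropolis chains. These second-order speed-ups concern particular families of graphs or measures.

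The closest general result is due to Chen, Lovász and Pak [6]. They showed that every chain has a *lift*, a chain with additional hidden states, whose stopping-rule mixing time is within a logarithmic factor of $1/\Phi$. They also showed that no lift beats $\Omega(1/\Phi)$. Jung, Shah and Shin [18] reduced the size of the lift to $m/\Phi$, up to logarithms, on a graph with $m$ edges. These results allow weights and directions. For unweighted undirected graphs, Theorem 2 uses only the directed edges as states, with nothing hidden, and Theorem 1 controls every node set. We know of no earlier result of either kind.

Several ideas in the proof come from elsewhere.

- Playing the cut-matching game [19] along a path-of-sets system [5] gives an expander with congestion two [4,17]; see also [8]. We need congestion one in each direction. We also need short routes that cover the whole graph.
- Step 2 of Lemma 3 uses a minimal linkage relative to a fixed subgraph, as in [16]. Step 4 uses chains of minimum cuts, as in [22].
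- The covering argument adapts the rerouting idea of [9] and expander pruning [25].
- The partition in Sect. 5.2 is a variant of boundary-linked decompositions [15,23].
- Our analytic estimate is related to the singular value gap [3,13].
- The lower bounds use forward and backward martingales [21].

## 3 The second-order random walk and the flow bound

### 3.1 Consistent surfers

Until Sect. 6, $G=(V,E)$ is a connected, simple, unweighted undirected graph with $n\ge2$ nodes. Each edge gives two opposite *arcs*. A *trail* is a walk that repeats no arc, though it may use both arcs of an edge. Table 1 lists the main symbols.

**Table 1** Main symbols

| Symbols | Definitions |
|---|---|
| $m$, $d_i$ | Number of arcs; degree of node $i$ |
| $\operatorname{vol}(S)$, $\partial S$ | $\sum_{i\in S}d_i$; set of edges leaving $S$ |
| $\Phi$ | Conductance, $\min_{\emptyset\ne S\ne V}\lvert\partial S\rvert/\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$ |
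| $c$, $L$ | Decay factor; mean walk length $L=c/(1-c)$ |
| $\mathbf M$ | Arc-to-arc transition matrix |
| $\mathbf{EH}$ | Arc-to-arc matrix of the first-order walk, as in [26] |
| $x\lesssim y$ | $x\le C(\log_2 n)^C y$ for an absolute constant $C$ |

A *surfer* is a stationary random sequence of nodes $X_0,X_1,\dots$ in which every $(X_t,X_{t+1})$ is an arc. It may have arbitrary memory. It is *consistent* if $(X_0,X_1)$ is uniform over the arcs.

A *second-order walk* is a Markov chain on arcs in which $[\mathbf M]_{a,b}>0$ only if $b$ starts where $a$ ends. It defines a consistent surfer exactly when $\mathbf M$ is doubly stochastic.

Let $\tau$ be independent of the surfer, with $\mathbb P[\tau=t]=(1-c)c^t$. The personalized PageRank of node $i$ for query $q$ is
$$[\mathbf R]_{q,i}=\mathbb P[X_\tau=i\mid X_0=q].$$
For a consistent second-order walk, this is the second-order personalized PageRank of [26]. The *escape* of a set $S\subseteq V$ is
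$$\operatorname{esc}(S)=\sum_{q\in S}d_q\sum_{i\notin S}[\mathbf R]_{q,i}=m\,\mathbb P[X_0\in S,\ X_\tau\notin S].$$

### 3.2 The flow bound

Define
$$\kappa_L(S)=\min_{U\subseteq V}\big\{\operatorname{vol}(S\triangle U)+L\,|\partial U|\big\}.$$
By the max-flow min-cut theorem, this is the largest flow from $S$ to $V\setminus S$ when node $i$ may send or receive $d_i$ units and each edge has capacity $L$.

**Lemma 1** *Every consistent surfer satisfies $\operatorname{esc}(S)\le\kappa_L(S)$ for all $S$.*

*Proof* Fix $U$. If $X_0\in S$ and $X_\tau\notin S$, then $X_0\in S\setminus U$, or $X_\tau\in U\setminus S$, or one of the first $\tau$ steps leaves $U$. The first two events have total probability $\operatorname{vol}(S\triangle U)/m$. The expected number of steps leaving $U$ is $L|\partial U|/m$. □

**Theorem 1** *There is an absolute constant $C$ with the following property. For every connected simple unweighted undirected graph on $n\ge2$ nodes and every $c\in[1/2,1)$, there is a consistent second-order walk such that*
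$$\frac{\kappa_L(S)}{C(\log_2 n)^C}\le\operatorname{esc}(S)\le\kappa_L(S)\qquad\text{for all }S\subseteq V.$$

In particular, a set that traps this walk is close to a sparse cut. If $\operatorname{esc}(S)\le\varepsilon\operatorname{vol}(S)$, then some $U$ has $\operatorname{vol}(S\triangle U)\lesssim\varepsilon\operatorname{vol}(S)$ and $|\partial U|\lesssim\varepsilon\operatorname{vol}(S)/L$. Sections 4 and 5 prove the theorem.

### 3.3 From escape to mixing

Let $t_{\rm avg}$ be the least $t$ such that, from every initial arc, the average of the laws of the first $t$ arcs is within total variation distance $1/4$ of the stationary law.

**Lemma 2** *Let $L\ge1$. Suppose a consistent second-order walk $\mathbf M$ satisfies $\operatorname{esc}(S)\ge\gamma\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$ for all $S$. Then $c\mathbf M+(1-c)\mathbf{EH}$ is a consistent second-order walk with $t_{\rm avg}=O(L\gamma^{-2}\log m)$.*

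*Proof* Consistency is preserved by convex combinations. The new surfer forgets its past with probability $1-c$ at each node. The nodes where it forgets form a Markov chain whose matrix $\mathbf R'$ satisfies $\mathbf R=(1-c)\mathbf I+c\mathbf R'$. This chain has stationary law $d_i/m$ and conductance at least $\gamma$. Its lazy version is therefore within $1/8$ of stationarity after $O(\gamma^{-2}\log m)$ steps [14].

After forgetting, the surfer takes a first-order step. Hence, from every initial arc, there is a randomized stopping time $\sigma$ of mean $O(L\gamma^{-2}\log m)$ at which the current arc is within $1/8$ of stationarity. The average laws over $[0,t)$ and $[\sigma,\sigma+t)$ differ by at most $\mathbb E\sigma/t$. Take $t=\lceil8\,\mathbb E\sigma\rceil$. □

For $L=1/\Phi$, the definitions give
$$\kappa_L(S)\ge\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}.\tag{1}$$
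Theorem 1 and Lemma 2 thus imply the following.

**Theorem 2** *Every connected simple unweighted undirected graph on $n\ge2$ nodes has a consistent second-order walk with $t_{\rm avg}\lesssim1/\Phi$.*

## 4 The spanning trail system

In this section we build the routes that the surfer will follow. The graph $\Gamma$ has at most $n^2$ vertices, and its maximum degree is at most an absolute constant $\Delta$.

**Theorem 3** *Let $\Gamma$ be connected, let $L\ge1$, and let $\mu:V(\Gamma)\to[1/L,\Delta+1]$. Suppose that $1\ge\alpha\gtrsim1$ and*
$$|\partial U|\ge\alpha\min\{\mu(U),\mu(V(\Gamma)\setminus U)\}\quad\text{for all }U\subseteq V(\Gamma).\tag{2}$$
*Then there are a nonempty set $W$ of vertices, called hubs, and a family of arc-disjoint trails with the following properties.*

*(a) Each trail has $\lesssim L$ arcs, ends at a hub, and has no hub as an inner vertex.*

*(b) Each non-hub vertex $v$ has a designated outgoing arc $a_v$ that lies on a trail. The vertices whose designated arcs lie on any one trail have total weight $\lesssim1$.*

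*(c) The trails that start at hubs form a multigraph on $W$ in which every $X\subseteq W$ with $|X|\le|W|/2$ has $\gtrsim|X|$ boundary edges.*

Put $\omega=\mu(V(\Gamma))$, so that $|V(\Gamma)|\le L\omega$. If $\omega\lesssim1$, take a single hub and a tour of a spanning tree, cut at each visit to the hub. We may therefore assume that $\omega$ exceeds any fixed polylogarithmic threshold.

### 4.1 Three known tools

**Cut-matching game** [19]. Start with a set of even size $t$. In each round, one player splits the set into two equal halves and the other supplies a perfect matching between them. The first player has a randomized strategy that, against any opponent and with positive probability, achieves the following after $O(\log^2t)$ rounds. In the union of the matchings, every set $Y$ with $|Y|\le t/2$ has at least $|Y|/2$ boundary edges.

**Path-of-sets theorem** [5]. A path-of-sets system of width $h$ and length $\ell$ consists of the following.

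- There are disjoint vertex sets $Z_1,\dots,Z_\ell$, and each $Z_i$ contains disjoint sets $A_i,B_i$ of size $h$.
- Each pair $A_i,B_i$ is *linked*: any two equal-sized subsets of $A_i$ and $B_i$ can be matched by vertex-disjoint paths inside $Z_i$.
- For $i<\ell$ there are $h$ paths matching $B_i$ to $A_{i+1}$. All these paths are disjoint and have no inner vertex in any $Z_j$.

There are constants $C_1,C_2$ such that every graph of treewidth $k$ contains such a system whenever $h,\ell>2$ and $k/\log^{C_1}k>C_2h\ell^{48}$.

**Confluent flow theorem** [7]. Consider a digraph with $s$ sinks and a positive supply at every other vertex. Suppose the supplies can be routed to the sinks so that the flow entering any vertex, plus its supply, is at most $B$. Then one can choose a single outgoing arc at each non-sink so that these arcs lead to the sinks and each sink receives at most $(1+\ln s)B$.

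### 4.2 An expander of arc-disjoint paths

**Lemma 3** *There are a set $W_0$ of $w\gtrsim\omega$ vertices, called ports, a family of arc-disjoint directed paths between ports, called links, and numbers $1\ge\varphi\gtrsim1$ and $b\gtrsim\omega$ such that:*

*(i) every $X\subseteq W_0$ is left by at least $\varphi\min\{|X|,w-|X|\}$ links;*

*(ii) every $U\subseteq V(\Gamma)$ with $\mu(U)>\omega/2$ and $|\partial U|\le b$ contains at least $w/2$ ports.*

*Proof* **Step 1: terminals.** By repeatedly cutting off a lowest subtree of weight at least $1/\alpha$ from a spanning tree, partition $V(\Gamma)$ into connected groups of weight between $1/\alpha$ and $(2\Delta+2)/\alpha$. Choose one terminal in each group, dropping one if necessary to make their number even. The terminal set $T$ has size $\gtrsim\omega$.

A group whose terminal is in $Y$ either lies inside $Y$ or contains an edge of $\partial Y$. By (2),
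$$|T\cap Y|\le\alpha\mu(Y)+|\partial Y|\le2|\partial Y|\qquad\text{if }\mu(Y)\le\omega/2.\tag{3}$$
Let $2\Gamma$ be $\Gamma$ with each edge doubled. By (3) and max-flow min-cut, any two complementary halves of $T$ can be matched by edge-disjoint paths in $2\Gamma$.

**Step 2: a minimal subgraph.** Play the cut-matching game on $T$ for $\rho=O(\log^2n)$ rounds, starting with the edgeless graph $\Gamma_0$. In round $j$, let $\Gamma_j\supseteq\Gamma_{j-1}$ be an inclusion-minimal subgraph of $2\Gamma$ in which the two halves can be matched by edge-disjoint paths. Answer with the matching given by these paths.

Fix a successful run. Write $\Gamma^*=\Gamma_\rho$, and let $\partial^*$ denote boundaries in $\Gamma^*$. Then
$$|\partial^*Y|\ge\min\{|T\cap Y|,|T\setminus Y|\}/(2\rho).$$
A graph of treewidth $k$ has a set of at most $k+1$ vertices whose removal leaves no component with more than half of $T$. Since degrees are bounded, $\Gamma^*$ has treewidth $\gtrsim\omega$.

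The underlying simple graph of $\Gamma^*$ therefore contains a path-of-sets system of length $\ell=\Theta(\log^3(2n))$ and even width $h\gtrsim\omega$. Link $A_i$ to $B_i$ inside every $Z_i$. This produces $h$ vertex-disjoint *rows*, which we direct from $A_1$ to $B_\ell$. The ports are the $w=2\ell h$ vertices of all the sets $A_i,B_i$. The pieces of rows between consecutive ports are our first links.

**Step 3: routing against the rows.** Inside $Z_i$, delete the arcs of the rows but keep their reverses. Let $A'\subseteq A_i$ and $B'\subseteq B_i$ have the same size $s$. We claim that the remaining digraph has at least $s/2$ arc-disjoint paths from distinct vertices of $B'$ to distinct vertices of $A'$.

Take $Y\subseteq Z_i$, and count only edges inside $Z_i$. Put $p=|A_i\cap Y|$ and $q=|B_i\cap Y|$. Let $x^+$ and $x^-$ count the row arcs leaving and entering $Y$, and let $o$ count the remaining arcs leaving $Y$. Then $x^+-x^-=p-q$. Also $o\ge x^-$, because reverses of row arcs remain.

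The cut has $o+x^+\le2o+p-q$ edges. By linkedness it has at least $\min\{p,h-q\}$ edges. Hence
$$2o\ge\min\{q,h-p\}\ge\min\{|B'\cap Y|,|A'\setminus Y|\}.$$
It follows that $|B'\setminus Y|+o+|A'\cap Y|\ge s/2$, and max-flow min-cut proves the claim.

Now play a second cut-matching game, on the rows. By the claim, one unused set $Z_i$ suffices to match at least half of the rows still unmatched in the current round. A round thus needs $O(\log h)$ sets, and $\ell$ sets suffice for the game. Add the matching paths of a successful run as links. All links are arc-disjoint.

Let $X\subseteq W_0$, and let $s$ links have exactly one end in $X$. At most $s$ rows have ports both in and outside $X$. Suppose $p$ rows have all their ports in $X$ and $q$ rows have none. At least $\min\{p,q\}/2$ matching edges leave the first family of rows, and at most $\ell s$ of these end on split rows. So $\min\{p,q\}\le2(\ell+1)s$, and
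$$\min\{|X|,w-|X|\}\le2\ell(\min\{p,q\}+s)\le10\ell^2s.$$

The arcs of $\Gamma$ not yet used are balanced at every vertex other than a port. Decompose them into cycles and paths that run from surplus ports to deficit ports, and add those paths as links. Every port now starts as many links as it ends. Hence at least $s/2$ links leave $X$, which proves (i) with $\varphi=1/(20\ell^2)$.

**Step 4: locating the ports.** One side of any cut contains at least half of $B_1$, so linkedness gives
$$|\partial^*Z|\ge\min\{|A_1\cap Z|,|A_1\setminus Z|\}\quad\text{for all }Z.\tag{4}$$
Set $b=h/(60\rho)$. Let $U$ be as in (ii), and put $Y=V(\Gamma)\setminus U$. By (3), $Y$ contains at most $2b$ terminals. Also $|\partial^*Y|\le2b$. In each round of Step 2, at most $4b$ of the paths therefore meet $Y$.

Consider the residual digraph of round $j$ on $\Gamma_j$. A used edge points against its path, and an unused edge points both ways. Order the strong components so that no residual arc goes forward. Two facts follow.

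- Every edge of $\Gamma_j\setminus\Gamma_{j-1}$ joins different components. By minimality it is used, and a residual cycle through it would let us reroute the flow and delete it.
- If $J$ is a union of initial components, every edge of $\Gamma_j$ leaving $J$ is used in the outward direction. Each path uses at most one such edge, so at most $4b$ of them have an end in $Y$.

Suppose that $|A_1\cap Y|>h/2$. We construct sets $Y=Y_\rho\supseteq\dots\supseteq Y_0$ such that
$$|A_1\cap Y_j|>h/2,\qquad|\partial^*Y_j|\le2b+8b(\rho-j),$$
and every edge of $\Gamma^*$ inside $Y_j$ belongs to $\Gamma_j$.

Given $Y_j$, each set $Y_j\cap J$ has boundary at most $|\partial^*Y_j|+4b<h/4$. By (4), it contains either fewer than $h/4$ or more than $3h/4$ vertices of $A_1$. As $J$ grows, this count must jump, so one component contains more than $h/2$ vertices of $A_1\cap Y_j$. Let $Y_{j-1}$ be its intersection with $Y_j$. The two facts give the required properties.

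The set $Y_0$ spans no edge of $\Gamma^*$, yet it contains more than $h/2$ non-isolated vertices. This contradicts $|\partial^*Y_0|<h/4$.

Thus $|A_1\cap Y|\le h/2$, and (4) improves this to $|A_1\cap Y|\le2b$. At most $b$ further rows cross $\partial Y$. So at least $h-3b\ge h/2$ rows lie wholly in $U$, which proves (ii). □

### 4.3 Covering all vertices

The links may be long, and they may miss most of the graph. We shall attach the other vertices to them in a balanced way. A link that obstructs this will be shortened, but only after it has absorbed its share of the weight.

*Proof of Theorem 3* Choose $\Lambda\lesssim1$ large enough that
$$\Lambda\ge1/\alpha,\qquad\omega/\Lambda\le b,\qquad D:=(\Delta+1)\omega/\Lambda\le\varphi w/32.$$
A link is *long* if it has more than $L\Lambda$ arcs. There are at most $\Delta\omega/\Lambda$ long links.

A *configuration* consists of the following data.

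- A set $X\subseteq W_0$ of *dead* ports. The other ports are *live*. Links ending at dead ports are discarded.
- For each remaining link $P$, a final segment $P'$ with at most $L\Lambda$ arcs, possibly just the last vertex. The link is *intact* if $P'=P$. An edge is *free* if neither of its arcs lies on a segment.
- A flow on the free edges, with at most $\Lambda$ on each edge.
- Deposits $y(P,v)\ge0$ for $v\in P'$, totalling at most $\Lambda$ for each $P$. The link is *full* if the total equals $\Lambda$.

We require three conditions.

1. At each vertex $v$, the *excess* is nonnegative. The excess is $\mu(v)$, plus the net inflow, minus the deposits at $v$.
2. Every remaining link that is not intact is long or full.
3. We have $|X|\le2w/3$, and at most $\varphi|X|/4$ intact links go from $X$ to live ports.

A configuration exists: take $X=\emptyset$, zero flow and zero deposits, and reduce each long link to its last vertex.

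In any configuration at most $\omega/\Lambda$ links are full, so at most $D$ remaining links are not intact. Lemma 3(i) and condition 3 give $\varphi|X|/2\le\varphi|X|/4+D$. Hence
$$|X|\le w/8.\tag{5}$$

Choose a configuration that is optimal for the following objectives, in order:

- maximize $|X|$;
- maximize the total deposit;
- minimize the number of arcs on segments;
- maximize $\sum y(P,v)\operatorname{pos}_P(v)$, where $\operatorname{pos}_P(v)$ is the position of $v$ along $P$.

An optimum exists because the configurations form a finite union of compact polytopes.

*The live ports expand.* Let $Y$ be a nonempty set containing at most half of the live ports. Suppose at most $\varphi|Y|/4$ intact links go from $Y$ to the other live ports. Declare $Y$ dead, and turn the deposits of the discarded links back into excess. By (5), $|X\cup Y|\le9w/16$, so this gives a configuration with more dead ports. Thus more than $\varphi|Y|/4$ such links exist.

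*All weight is deposited.* Suppose some vertex has positive excess. Let $U$ consist of the vertices reachable from such vertices along free edges that are not saturated in the direction of travel. A small amount of excess can be moved to any vertex of $U$. By optimality, every link whose segment meets $U$ is full.

We claim that a segment $P'$ can meet $U$ only at its first vertex $z$. Suppose it contains $x\in U$ with $x\ne z$. If $y(P,z)=0$, deleting the first arc of $P'$ improves the third objective. Otherwise, move a little excess to $x$, deposit it there, and withdraw the same amount at $z$. This improves the fourth objective. The claim follows.

Now take an edge $xx'$ with $x\in U$ and $x'\notin U$, and suppose it is not free. By the claim, the arc $(x',x)$ lies on no segment, and $(x,x')$ is the first arc of some segment $P'$. Delete this arc, which frees the edge. Send the deposit $y(P,x)\le\Lambda$ across the edge and deposit it at $x'$. This improves the third objective, a contradiction.

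So every edge of $\partial U$ is free and carries $\Lambda$ outward. Summing the excess over $U$ gives $\mu(U)>\Lambda|\partial U|$. By (2), $\mu(U)>\omega/2$. Moreover $|\partial U|<\omega/\Lambda\le b$. By Lemma 3(ii) and (5), $U$ contains at least $3w/8$ live ports. By Lemma 3(i), each is the end of a link, and that link is full. But at most $w/32$ links are full. Hence there is no excess.

*Forming the trails.* Give each remaining link a sink, and regard its deposits as flow into that sink. The load at every vertex and sink is $O(\Lambda)$. The confluent flow theorem partitions $V(\Gamma)$ into trees of free edges. Each tree is rooted on a segment and assigned to it, and the trees assigned to one segment have total weight $\lesssim1$. Since $\mu\ge1/L$, they have $\lesssim L$ vertices in total.

Splice a tour of each tree into its segment at the root. The resulting trails are arc-disjoint, since the trees are disjoint and use only free edges. Let the hubs be the live ports. For a non-hub vertex $v$, let $a_v$ be an arc leaving $v$ on the trail to which its tree was assigned.

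Finally, cut the trails at all visits to hubs and discard pieces with no arcs. Properties (a) and (b) hold. Each intact link between live ports becomes a sequence of hub-to-hub trails with the same ends, so (c) follows from the expansion proved above. □

## 5 The second-order PageRank

We first assume $1\le L\le m$. Larger $L$ is treated at the end.

### 5.1 Reducing the degree

There are absolute constants $\Delta$ and $\beta>0$ such that, for every $d$, some connected graph on $d$ vertices has degrees below $\Delta$ and edge expansion at least $\beta$. Replace node $i$ of $G$ by such a *gadget* on $d_i$ vertices, and attach each edge at $i$ to a different gadget vertex. Call the resulting graph $\Gamma$. It has $m$ vertices, each of which is the tail of exactly one *original* arc.

For $S\subseteq V$, let $S'$ be the union of its gadgets. Then
$$\kappa_L(S)=O\big(|S'\triangle U'|+L|\partial U'|\big)\quad\text{for every }U'\subseteq V(\Gamma).\tag{6}$$
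To see this, move each gadget to the side of $U'$ that contains its majority. At most $|\partial U'|/\beta$ vertices move, and each is incident with one original edge.

### 5.2 Partitioning the graph

For $Z\subseteq V(\Gamma)$, put $\nu(Z)=|Z|/L+|\partial Z|$. Let $\eta=1/\ln((\Delta+1)m^2)$. Choose a partition of $V(\Gamma)$ into nonempty *parts* that minimizes $\sum_Z\nu(Z)^{1+\eta}$.

An edge is *external* if it joins different parts. Let $\mu(v)$ be $1/L$ plus the number of external edges at $v$. Thus $\mu(Z)=\nu(Z)$ for each part $Z$.

**Lemma 4** *Each part induces a connected graph satisfying (2) with $\alpha=\eta/8$. Every union $U$ of parts satisfies $\sum_{Z\subseteq U}\nu(Z)\le e\,\nu(U)$.*

*Proof* Split a part into two sides of weights $p\le q$, with $s$ edges between them. By minimality,
$$(p+s)^{1+\eta}+(q+s)^{1+\eta}\ge(p+q)^{1+\eta}.$$
If $s\le p/2$, then $p+s\le\frac34(p+q)$ and $q+s\le p+q$. Dividing by $(p+q)^\eta$ gives $(3/4)^\eta p+2s\ge p$. Since $(3/4)^\eta\le1-\eta/4$, we get $s\ge\eta p/8$. This also holds when $s>p/2$. Positive weights then imply connectivity.

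For nonempty $Z$ we have $1\le(L\nu(Z))^\eta\le e$. The second assertion follows by comparing the partition with the one that merges the parts in $U$. □

For a real function $z$ on $V(\Gamma)$, write $\|\nabla z\|^2=\sum_{xy\in E(\Gamma)}(z(x)-z(y))^2$.

**Lemma 5** *If $z$ is constant on each part, then for every $S\subseteq V$,*
$$\kappa_L(S)=O\big(\|\mathbf 1_{S'}-z\|^2+L\|\nabla z\|^2\big).$$

*Proof* Clipping $z$ to $[0,1]$ does not increase the right side, so assume $0\le z\le1$. Let $F=\|\mathbf 1_{S'}-z\|^2+L\|\nabla z\|^2$ and $g=\min\{z,1-z\}$. Then $g\le|\mathbf 1_{S'}-z|$ and $\|\nabla g\|\le\|\nabla z\|$.

Let $B$ be the sum of $g(x)^2+g(y)^2$ over external edges $xy$. The level sets of $g^2$ are unions of parts. Integrating Lemma 4 over them and applying Cauchy–Schwarz gives
$$B\le e\Big(\sum_{xy\text{ external}}|g(x)^2-g(y)^2|+\|g\|^2/L\Big)\le e\big(\sqrt{2BF/L}+F/L\big).$$
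Hence $B=O(F/L)$.

Take $U'=\{z>1/2\}$. Then $|S'\triangle U'|\le4F$. Every edge $xy\in\partial U'$ is external and satisfies $g(x)+g(y)+|z(x)-z(y)|=1$. Therefore $|\partial U'|\le3(B+\|\nabla z\|^2)=O(F/L)$. Apply (6). □

### 5.3 The edge-to-edge transition matrix

Apply Theorem 3 to each part. For each hub $v$, choose any outgoing arc of $\Gamma$ as $a_v$.

Choose a permutation $\pi$ of the arcs of $\Gamma$ such that $\pi a$ starts where $a$ ends. We require it to send each arc of a trail, except the last, to its successor, and to send each external arc to its reverse. These requirements form a partial matching between the incoming and outgoing arcs at each vertex, so they extend to a permutation.

Next define a symmetric stochastic matrix $\mathbf K$ on arcs. Its entries vanish for arcs with different tails. For distinct arcs $a,b$ with the same tail $v$, put
$$\mathbf K_{a,b}=\begin{cases}1/(2\Delta),&\text{if $v$ is a hub, or one of $a,b$ is $a_v$ and the other is external},\\ 1/(2\Delta L),&\text{otherwise}.\end{cases}$$
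The diagonal entries are then at least $1/2$. Define
$$[\mathbf M']_{a,b}=\mathbf K_{\pi a,\,b}.$$
This is an irreducible, doubly stochastic second-order walk on $\Gamma$. For a function $u$ on arcs, put $\delta=(\mathbf I-\mathbf M')u$ and
$$Q(u)=L\langle u,\delta\rangle+L^2\|\delta\|^2.$$

**Lemma 6** *For every $u$ there is a function $z$ on $V(\Gamma)$, constant on each part, such that*
$$\sum_a\big(u(a)-z(\operatorname{tail}a)\big)^2+L\|\nabla z\|^2\lesssim Q(u).$$

*Proof* Double stochasticity gives $\langle u,\delta\rangle=\frac12\sum_{a,b}[\mathbf M']_{a,b}(u(a)-u(b))^2$. The sum over row $a$ is at least the variance of $u$ under $\mathbf K_{\pi a,\cdot}$. Since $\mathbf K$ has diagonal entries at least $1/2$,
$$L\sum_{a,b}\mathbf K_{a,b}(u(a)-u(b))^2\le4L\langle u,\delta\rangle\le4Q(u).\tag{7}$$

We next show that $u$ varies little along trails. For this purpose, also regard each external arc as a trail with one arc. For a trail $P$, let $\operatorname{osc}(P)$ be the largest difference of $u$ on $P\cup\pi P$. We have
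$$u(a)-u(\pi a)=\delta(a)+\sum_b\mathbf K_{\pi a,b}\big(u(b)-u(\pi a)\big).$$
Put $k(P)=\sum_{a\in P}\sum_{b\ne\pi a}\mathbf K_{\pi a,b}$. Summing along $P$ and applying Cauchy–Schwarz gives
$$\operatorname{osc}(P)^2\le2|P|\sum_{a\in P}\delta(a)^2+2k(P)\sum_{a\in P}\sum_b\mathbf K_{\pi a,b}\big(u(b)-u(\pi a)\big)^2.$$

The last arc of $P$ contributes at most $1/2$ to $k(P)$. Any other arc $a$ contributes at most $1/(2L)$, unless $\pi a=a_v$ for a non-hub vertex $v$ with an external edge. In that case it contributes at most $1/2$. Such a vertex has weight at least 1, so there are $\lesssim1$ exceptions by Theorem 3(b). Thus $k(P)\lesssim1$. The trails are arc-disjoint and have $|P|\lesssim L$, so (7) yields
$$L\sum_P\operatorname{osc}(P)^2\lesssim Q(u).\tag{8}$$

Write $\hat u(v)=u(a_v)$. On each part, let $z$ be the mean of $\hat u$ over its hubs. Any two arcs leaving a hub have coupling $1/(2\Delta)$. So (7) and (8) bound $L$ times the sum, over hub-to-hub trails, of the squared difference of $\hat u$ between the two ends.

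The hub graphs have bounded degree and satisfy Theorem 3(c). Cheeger's inequality therefore gives
$$L\sum_{v\text{ hub}}(\hat u(v)-z(v))^2\lesssim Q(u).$$
Compare each non-hub vertex with the hub at the end of its trail. Each trail carries weight $\lesssim1$, and each hub ends at most $\Delta$ trails. Using (7) and (8) again,
$$L\sum_v\mu(v)(\hat u(v)-z(v))^2\lesssim Q(u).\tag{9}$$

Any two arcs with the same tail have coupling at least $1/(2\Delta L)$, and $L\mu(v)\ge1$. Thus (7) and (9) bound the first sum in the lemma.

Only external edges contribute to $\|\nabla z\|^2$. For an external edge $xy$, compare successively
$$z(x),\quad\hat u(x),\quad u(x,y),\quad u(y,x),\quad\hat u(y),\quad z(y).$$
After squaring, multiplying by $L$ and summing, the five differences are bounded by (9), (7), (8), (7) and (9), respectively. Here we use that $\mu(x)$ is at least the number of external edges at $x$. □

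### 5.4 Attaining the flow bound

*Proof of Theorem 1* Let $\mathbf M$ be the chain $\mathbf M'$ observed only on original arcs. Between two such observations the surfer stays inside one gadget, so $\mathbf M$ is a second-order walk on $G$. It inherits the uniform stationary law, so it is consistent.

Fix $S$. Put $f(a)=\mathbf 1_S(\operatorname{tail}a)$ and $u=(1-c)(\mathbf I-c\mathbf M)^{-1}f$. Then $f-u=L(\mathbf I-\mathbf M)u$, and
$$\operatorname{esc}(S)=\langle f,f-u\rangle=\|f-u\|^2+L\langle u,(\mathbf I-\mathbf M)u\rangle.\tag{10}$$
Both terms on the right are nonnegative.

Extend $u$ to a gadget arc by taking the expected value of $u$ on the next original arc. For this extension, $(\mathbf I-\mathbf M')u$ equals $(\mathbf I-\mathbf M)u$ on original arcs and vanishes elsewhere. By (10), $Q(u)=\operatorname{esc}(S)$.

Take $z$ from Lemma 6. Each vertex of $\Gamma$ is the tail of one original arc, so
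$$\|\mathbf 1_{S'}-z\|^2+L\|\nabla z\|^2\lesssim\|f-u\|^2+Q(u)\le2\operatorname{esc}(S).$$
Lemma 5 gives $\kappa_L(S)\lesssim\operatorname{esc}(S)$.

If $L>m$, use the walk constructed for the parameter $m$, while defining $u$ with the actual $c$. Replacing $L$ by $m$ in $Q$ only decreases it, so the same argument gives $\kappa_m(S)\lesssim\operatorname{esc}(S)$. Since $G$ is connected, $\kappa_L(S)=\kappa_m(S)=\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$. The upper bound is Lemma 1. □

## 6 Directed and weighted graphs

The definitions of Sect. 3 extend to two further settings. In a strongly connected digraph with equal in- and out-degrees, $d_i$ is the out-degree and $\partial S$ is the set of arcs leaving $S$. In a weighted undirected graph, arcs are counted with their weights. Lemmas 1 and 2 and inequality (1) hold with the same proofs for the graphs below.

### 6.1 Directed graphs

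**Theorem 4** *For every even $N\ge4$, there is a strongly connected digraph with $\Theta(N^2)$ arcs, equal in- and out-degrees at most 2, and $\Phi=\Omega(1/N)$, on which every consistent second-order walk has $t_{\rm avg}=\Omega(N^2)$.*

*Proof* **The graph.** Take the grid with $N\times N$ nodes. Color the cells of the plane like a chessboard, with the four corner cells of the grid black. Consider the cells immediately outside the grid. Close off each white one along the left and right sides, and each black one along the top and bottom, by a path of $N$ edges joining its two grid nodes. Add one such path between the two top corners and one between the two bottom corners.

Every grid node now has degree four, and the faces are properly two-colored. The two corner paths enclose a white top face and a white bottom face. The outer face is black. Direct each edge so that its black face is on the right.

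Consider a cut with $s<N$ edges of the underlying graph. The uncut rows and columns of the grid all lie on one side. The other side contains at most $sN$ grid nodes. It meets only $O(s)$ of the added paths, because each of these is either cut or attached to the end of a cut row and a cut column. Its volume is therefore $O(sN)$. This bound is trivial for $s\ge N$, so $\Phi=\Omega(1/N)$.

**Two dual networks.** At a grid node $x$, a consistent surfer changes either the black face on its right or the white face on its left, but not both. Double stochasticity means that the first choice has the same probability $p_x$ from both incoming arcs. Assume first that $0<p_x<1$ for all $x$.

Split the outer face into a left and a right face. Let each grid node $x$ join its two black faces with conductance $p_x/(1-p_x)$, and its two white faces with conductance $(1-p_x)/p_x$. These are dual planar networks. The effective conductance from left to right in the black network, multiplied by that from top to bottom in the white network, equals 1 [2]. One of the two is therefore at most 1.

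Suppose it is the black one. The white case is identical, without the jumps mentioned below. There is a potential $F$ with values in $[0,1]$, equal to 0 on the left face and 1 on the right face, such that
$$\sum_x\frac{p_x}{1-p_x}(\nabla F)_x^2\le1.$$
Give each arc the potential of its black face, with one jump along each corner path. Each of the values 0 and 1 is taken on a constant fraction of the arcs.

**Slow motion of the potential.** Let $Y_t$ be the stationary arc process. For a step through a grid node $x$, let $\xi$ indicate a change of black face. Let $s$ be the potential of the other black face at $x$ minus that of the current one, before the step. After the step this difference is $s'=(1-2\xi)s$. Then
$$F(Y_{t+1})-F(Y_t)=\xi s=\tfrac12(A_t-B_t),\qquad A_t=\frac{(\xi-p_x)s}{1-p_x},\quad B_t=\frac{(\xi-p_x)s'}{1-p_x}.$$
Set $A_t=B_t=0$ for all other steps.

The $A_t$ are martingale differences. The $B_t$ are martingale differences in reversed time, because the columns of $\mathbf M$ also sum to 1. Each has second moment at most $2/m$. The jumps on the corner paths occur at total rate $2/m$. Hence
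$$\mathbb E|F(Y_t)-F(Y_0)|\le\sqrt{2t/m}+2t/m\quad\text{for all }t.\tag{11}$$
If some $p_x$ is 0 or 1, perturb it and pass to a convergent subsequence of potentials. Then (11) still holds.

One of the sets $\{F\ge1/2\}$ and $\{F\le1/2\}$ contains at least half of the arcs. Start at an arc with $F=0$ in the first case, or $F=1$ in the second. Averaged over the first $t_{\rm avg}$ times, the surfer is in that set with probability at least $1/4$. These starting arcs form a constant fraction of all arcs, so the left side of (11) is $\Omega(1)$ for some $t<t_{\rm avg}$. Thus $t_{\rm avg}=\Omega(m)$. □

Fix $k\ge2$ and subdivide every arc into $k$ arcs. At a branching node, the last $k$ nodes now reveal nothing beyond the last two. Every walk of order $k$ is thus a second-order walk, and the proof still applies. So no fixed order gives a speed-up on all balanced digraphs, although hidden states do [6].

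### 6.2 Weighted graphs

**Theorem 5** *On the path with $2N$ edges whose weights alternate $2,1,2,1,\dots$, we have $\Phi=\Theta(1/N)$, and every consistent second-order walk has $t_{\rm avg}=\Omega(N^2)$.*

*Proof* The value of $\Phi$ is immediate. Number the nodes $0,\dots,2N$. For an arc, let $F$ be the number of odd nodes at or to the left of the left end of its edge. Only steps through odd nodes change $F$.

At an odd node, let $h^\pm$ be the arcs of the heavy edge on its left and $l^\pm$ the arcs of the light edge on its right. The sign $+$ means rightward. Consistency gives
$$\mathbb P[Y_{t+1}=l^+\mid Y_t=h^+]=\mathbb P[Y_t=l^-\mid Y_{t+1}=h^-]=:p\le\tfrac12.$$
Checking the four possible transitions shows that $F(Y_{t+1})-F(Y_t)=A_t-B_t$, where
$$A_t=\mathbf 1[Y_t=h^+]\,\frac{\mathbf 1[Y_{t+1}=l^+]-p}{1-p},\qquad B_t=\mathbf 1[Y_{t+1}=h^-]\,\frac{\mathbf 1[Y_t=l^-]-p}{1-p}.$$
Set both to zero at even nodes. These are forward and backward martingale differences bounded by 1. Hence $\mathbb E(F(Y_t)-F(Y_0))^2\le4t$.

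The arcs with $F\le N/4$ carry a constant fraction of the weight, and those with $F\ge N/2$ carry at least a third. As in Theorem 4, some $t<t_{\rm avg}$ has $\mathbb E|F(Y_t)-F(Y_0)|=\Omega(N)$. Thus $t_{\rm avg}=\Omega(N^2)$. □

In both examples, take $L=1/\Phi=O(N)$. By Lemma 2 and (1), every consistent second-order walk has a set $S$ with $\kappa_L(S)>0$ and
$$\operatorname{esc}(S)=O\big(\sqrt{\log N/N}\big)\,\kappa_L(S).$$
So Theorem 1 also fails by a polynomial factor in these settings.

## 7 Conclusions

With the edge frequencies fixed, we have determined up to polylogarithmic factors how fast memory can make personalized PageRank leave the node sets of an unweighted undirected graph. The limit is set by network flow, and for each decay factor $c\ge1/2$ a single second-order walk reaches it for all sets. On some directed graphs and some weighted graphs, one step of memory gives no speed-up of order. It remains open whether the walk can be found in nearly linear time, how small the logarithmic loss can be made, and whether one walk can serve all decay factors.
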